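\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\stat}{stat}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\val}{val}

\title{\bf Asymptotically Optimal Bias Reduction\\ with Many Parameters and Few Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite sample bias of a regression estimator grows with the number $p$ of parameters and with the number $k$ of outliers among the $n$ observations. We study how far the two effects can be removed together. We consider regular models with a bounded analytic score, a bounded parameter, nondegenerate information and sub-Gaussian covariates of unknown distribution, for which a rough initial estimator is available. Examples are the logistic regression and its random intercept version with clusters of fixed size. For a small constant $c$, let $p\le cn/\log n$ and let $1\le k\le cn$ observations be replaced arbitrarily. When $k\log(en/k)\le p$, the smallest achievable worst-case norm of the bias is of exact order $\sqrt{kp}/n$. When $p\ge\sqrt{n\log n}$, a single estimator can be efficient and have negligible bias for all linear contrasts if and only if $kp/n\to0$. A contrast specified in advance behaves differently. Its minimax root mean squared error is of exact order $n^{-1/2}+k/n$, and this rate is attained in polynomial time if $p\le n^{1-\delta}$ for a fixed $\delta>0$. Both estimators come from a bounded objective function, corrected to high order so that its stationary point and value are almost unchanged by the jackknife.
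\end{abstract}

\section{Introduction}

Estimators in nonlinear regression are biased when there are many parameters, and also when some observations do not follow the model. The two problems have largely separate literatures. The first is classically addressed by the jackknife \citep{Que56}, adjusted scores \citep{Fir93,KL21} or the iterative bootstrap \citep{Kuk95,Zha22}. When the dimension $p$ diverges with the sample size $n$, \citet{Lin24} justify the jackknife for $Z$-estimators up to about $p=n^{2/3}$. Higher-order corrections reach $p=n^{1-\delta}$ for smooth functionals under Gaussian approximation conditions \citep{Kol22} and $p=o(n/\log^2n)$ for least squares \citep{CK26}. Proportional dimensions can be handled in the logistic regression with Gaussian covariates \citep{SC19}. The second problem is addressed by bounding the influence function \citep{Ham74,CR01} or, in high dimensions, by spectral reweighting \citep{DKK19}. High-dimensional robustness guarantees usually concern the Euclidean error, which is at least of order $\sqrt{p/n}$, whereas inference on a coefficient requires a bias of order $o(n^{-1/2})$.

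\citet{GKOV20} ask for an optimal reduction of the bias $\|\E[\hat\theta]-\theta_0\|$, together with asymptotic normality of every contrast when $p/n\to0$. They point out that no available estimator of the logistic regression deals at once with many covariates, separation and contamination. They propose one, examine it by simulation, and leave a better proposal open. Their main theorem states that the limit of the iterative bootstrap is exactly unbiased for large $n$. We do not rely on it, since no estimator has this property throughout the logistic model. Indeed, with an intercept only, the expectation of an estimator is a polynomial in the success probability, so it equals the log-odds at no more than countably many points. What the optimal bias is, once outliers are allowed, therefore remains to be determined.

An informal argument suggests the answer. One observation moves an accurate estimator by a vector of length about $\sqrt p/n$. Suppose that $k$ observations are replaced by fixed values which look like draws from the model. They cannot be recognized, and their displacements are nearly orthogonal, so they create a bias of length $\sqrt{kp}/n$. We prove that this obstruction applies to all estimators with finite second moments, and that it is the only one when the outliers are few. Under the assumptions of Section~\ref{sec:setup}, if $p\le cn/\log n$, $k\ge1$ and $k\log(en/k)\le p$, then
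\begin{equation}\label{eq:intro1}
\inf_{\hat\theta}\ \sup\ \big\|\E[\hat\theta]-\theta_0\big\|\asymp\frac{\sqrt{kp}}{n},
\end{equation}
where the supremum is over the parameter and the contamination. The direction of this bias depends on the outliers. If a unit vector $s$ is named before the estimator is built, it should be enough to cap the effect of each observation along $s$. We prove that, under the same assumptions and for all $1\le k\le cn$,
\begin{equation}\label{eq:intro2}
\inf_{\hat\tau}\ \sup\ \big\{\E(\hat\tau-s^T\theta_0)^2\big\}^{1/2}\asymp\frac1{\sqrt n}+\frac kn .
\end{equation}
For example, when $p=n^{3/4}$, one fitted vector supports efficient inference with negligible bias for all contrasts up to $o(n^{1/4})$ outliers. A separate fit for each contrast does so up to $o(n^{1/2})$ outliers. Neither limit can be improved. The main restrictions are a bounded analytic score, a bounded parameter, sub-Gaussian covariates and an initial estimator within a small constant of $\theta_0$. No sparsity is assumed.

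The closest result we know is due to \citet{IKMS26}; see also \citet{CDMM26}. They show that an accurate estimator of a Gaussian mean can be moved by order $k/n+\sqrt{kp}/n$ by changing $k$ observations, and that this is attainable up to logarithms. Our lower bound adapts their variance argument to the bias in general regular models. The main difficulty lies in the upper bounds. Unlike a sample mean, a nonlinear estimator already has a bias of order $p/n$ without outliers. This bias must be removed to high order, by a correction that the outliers cannot exploit. We are not aware of an earlier result giving $\sqrt n$-inference under contamination in non-sparse nonlinear regression for $p$ much larger than $\sqrt n$.

Our construction writes $s^T\theta_0$ as the stationary value of an average of \emph{bounded} functions. Outliers may move the stationary point by $\sqrt{k/n}$, but they move the value by only $k/n$. We then add a penalty under which the estimator nearly equals the average of its leave-one-out versions. Its expectation is then almost independent of the sample size, and hence almost equal to the true value.

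Several ingredients come from earlier work. Stationarity in the nuisance parameters is used by \citet{VV15}. The first term of our penalty is that of \citet{KL21}. The later terms are organized like the effective action of field theory \citep[Chapter 3]{Eti24}, and are bounded by adapting the method of \citet{MS12}. The case weights follow ideas of \citet{DKK19} and \citet{SCV18}.

Section~\ref{sec:setup} defines the estimators and discusses the assumptions. Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them to the logistic regression with and without a random intercept. All proofs are in the appendices.

\section{Mathematical Setup}\label{sec:setup}

Let $z_i=(X_i,y_i)$, $i=1,\dots,n$, be independent with distribution $F_{\theta_0}$, where $\theta_0\in\Theta\subset\R^p$. The matrix $X_i$ is $p\times q$ with $q$ fixed, so that $X_i^T\theta$ is a vector of $q$ linear predictors. A \emph{contamination} is a rule, possibly randomized, which sees $\theta_0$ and the sample and replaces at most $k$ of the $z_i$ by arbitrary points of the sample space. Estimators are computed on the resulting sample. We write $\|\cdot\|$ for the Euclidean and operator norms. We fix an exponent $a\ge2$. The letters $c$ and $C$, and the constants implicit in $\asymp$ and $O(\cdot)$, depend only on $a$, $q$ and the constant $C_0\ge1$ of the assumptions below. We work with $n\ge3$ in the regime
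\begin{equation}\label{eq:regime}
h\log n\le c,\qquad k\le cn,\qquad\text{where }h:=\frac{p+\log n}{n}.
\end{equation}

Let $\varphi(\eta,y)\in\R^q$ be an estimating function, typically the score with respect to $\eta=X^T\theta$. For a fixed $b\in\R^p$ and for $\phi=(\theta,\gamma)\in\R^{2p}$, define
\begin{equation}\label{eq:ell}
\ell_i(\phi):=b^T\theta+\tanh(X_i^T\gamma)^T\varphi(X_i^T\theta,y_i),
\end{equation}
where $\tanh$ acts on each coordinate. For small $b$, the function $\E\ell_i$ has a stationary point with $\theta=\theta_0$ and value $b^T\theta_0$. Given case weights $\omega$, put $L(\phi,\omega):=\sum_i\omega_i\ell_i(\phi)$ and $H:=\nabla^2L$. The symbol $\nabla$ denotes differentiation in $\phi$ at fixed weights, unless indicated otherwise.

The penalty is indexed by diagrams. A \emph{diagram} $G=(\mathcal T,\pi)$ consists of a tree $\mathcal T$ on $\{1,\dots,V\}$ and a partition $\pi$ of this set into \emph{cells}. Its \emph{order} is $V-|\pi|$. Merging the vertices of each cell and keeping all edges gives a connected multigraph, the \emph{quotient} of $G$. The diagram is \emph{irreducible} if its quotient has no bridge, that is, no edge whose removal disconnects it. It is \emph{admissible} if every vertex that is alone in its cell has degree at least three. With $B_v$ the cell of $v$, let
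\begin{equation}\label{eq:val}
\begin{split}
\val_G(\phi,\omega):=\frac1{V!}\sum_{(i_B)_{B\in\pi}}\ &\prod_{B\in\pi}\Big\{(-1)^{|B|-1}(|B|-1)!\,\omega_{i_B}\Big\}\\
&\times\prod_{\{v,v'\}\in\mathcal T}\big(-\nabla_v^TH^{-1}\nabla_{v'}\big)\prod_{v=1}^V\ell_{i_{B_v}}(\phi_v)\Big|_{\phi_1=\dots=\phi_V=\phi}.
\end{split}
\end{equation}
Each index $i_B$ runs freely over the observations, $\nabla_v$ acts on $\phi_v$, and $H=H(\phi,\omega)$ is not differentiated. Let $A_j$ be the sum of $\val_G$ over the finitely many admissible irreducible diagrams of order $j$. For instance, $A_1=\frac12\sum_i\omega_i\nabla\ell_i^TH^{-1}\nabla\ell_i$. The corrected objective is
\begin{equation}\label{eq:Gamma}
\Gamma:=L+\sum_{j=1}^KA_j,\qquad K:=\left\lceil\frac{(2a+10)\log n}{\log\{1/(h\log n)\}}\right\rceil .
\end{equation}
Starting from $\phi^{(0)}=(\tilde\theta,0)$, where $\tilde\theta$ is an initial estimator, we perform $N:=\lceil\log^2n\rceil$ steps of
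\begin{equation}\label{eq:iter}
\phi^{(l+1)}:=\phi^{(l)}-\frac\kappa nP\,\nabla\Gamma(\phi^{(l)},\omega^{(l)}),\qquad P:=-\begin{pmatrix}0&I_p\\I_p&0\end{pmatrix}.
\end{equation}
Two choices of $b$ and of the weights give our two estimators.

To estimate the whole vector, take $b=0$. At every step, let $\omega^{(l)}$ be the indicator of a largest set of observations all of whose nonempty subsets $S$ satisfy
\begin{equation}\label{eq:spread}
\Big\|\sum_{i\in S}X_iX_i^T\Big\|\le C_1\{p+|S|\log(en/|S|)\}.
\end{equation}
The estimator is $\hat\theta:=\theta^{(N)}$.

To estimate $s^T\theta_0$ for a given unit vector $s$, choose a level $M\ge1$ and take $b=s/M$. Let $\omega^{(l)}$ maximize $\sum_i\omega_i$ over $[0,1]^n$ subject to $\omega_i=0$ whenever $\|X_i\|^2>C_1\{p+\log(en)\}$, and to
\begin{equation}\label{eq:sdp}
\Big\|\sum_i\omega_iX_iX_i^T\Big\|\le2C_1n,\qquad v^TPH(\phi^{(l)},\omega)v\ge2\lambda n\|v\|^2\ \text{ for all }v\in\R^{2p}.
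\end{equation}
This is a semidefinite program. The estimator and its variance estimator are
\[
\hat\tau:=\frac Mn\,\Gamma(\phi^{(N)},\omega^{(N)}),\qquad\hat\sigma^2:=\frac{M^2}n\sum_{i=1}^n\big\{\ell_i(\phi^{(N)})-b^T\theta^{(N)}\big\}^2 .
\]

Ties are broken by any measurable rule. If a step is undefined, or if $\|\hat\theta\|$ or $|\hat\tau|/M$ exceeds $C_2$, the estimator is set to zero. Here $\lambda:=1/(4C_0)$, and $C_1$, $C_2$, $\kappa$ are constants fixed in Appendix~\ref{app:upper}. The procedures use $C_0$, but neither $k$ nor the distribution of the covariates.

\begin{Assumption}\label{as:A}
The set $\Theta$ is convex and compact, contains a ball of radius $1/C_0$, and lies in $\{\|\theta\|\le C_0\}$. For every unit vector $v$, $\E\exp(\|X_1^Tv\|^2/C_0^2)\le2$.
\end{Assumption}

Assumption~\ref{as:A} allows an intercept and discrete or dependent covariates. The linear predictors have bounded second moments, but need not be bounded.

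\begin{Assumption}\label{as:B}
A convex set $\mathcal D\subset\R^q$ contains $X^T\theta$ for all $X$ in the sample space and all $\theta$ within distance $1/C_0$ of $\Theta$. For each $y$, the function $\varphi(\cdot,y)$ is holomorphic and bounded in norm by $C_0$ on the points of $\mathbb C^q$ within distance $1/C_0$ of $\mathcal D$. Moreover,
\[
\E[\varphi(X_1^T\theta_0,y_1)\mid X_1]=0,
\]
and $J:=-\E[X_1\,\partial_\eta\varphi(X_1^T\theta_0,y_1)X_1^T]$ satisfies $v^TJv\ge\|v\|^2/C_0$ for all $v\in\R^p$.
\end{Assumption}

When $\varphi$ is the score, the conditional centring is automatic and $J$ is the Fisher information. Boundedness is a real restriction, which excludes the Poisson score for example. It concerns $\varphi$ only, and the contribution $X\varphi$ to the usual estimating equation remains unbounded.

\begin{Assumption}\label{as:C}
Under every contamination, $\Pr(\|\tilde\theta-\theta_0\|>r_0)\le n^{-a}$, where $r_0>0$ is a constant depending only on $(a,q,C_0)$, fixed in Appendix~\ref{app:upper}.
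\end{Assumption}

The initial estimator may thus be inconsistent, and it may be computed on the same sample. Proposition~\ref{prop:init} provides one. The last assumption is used only for the lower bounds.

\begin{Assumption}\label{as:D}
On a neighbourhood of a closed ball of radius $1/C_0$ contained in $\Theta$, the square root of the density of $F_\theta$ is continuously differentiable in $L^2$, and the Fisher information has norm at most $C_0$.
\end{Assumption}

This is the usual regularity condition behind the Cram\'er--Rao inequality. It does not involve the regression structure.

\section{Main Results}\label{sec:main}

For a unit vector $s$, let $\xi_i:=s^TJ^{-1}X_i\varphi(X_i^T\theta_0,y_i)$, and let $\bar\xi_s$ be the average of the $\xi_i$ over the \emph{uncontaminated} sample. This is the linear term of the classical expansion in fixed dimension. Put
\[
\Delta:=\frac{\sqrt{kp}}n+\frac kn\sqrt{\log(en/k)},
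\]
with $\Delta:=0$ if $k=0$.

\begin{Theorem}\label{thm:vector}
Under Assumptions~\ref{as:A} to~\ref{as:C} and \eqref{eq:regime}, for every contamination and every unit vector $s$,
\[
\big\|\E[\hat\theta]-\theta_0\big\|\le C(\Delta+n^{-a}),\qquad
\big\|s^T(\hat\theta-\theta_0)-\bar\xi_s\big\|_{L^2}\le C\Big(\Delta+\frac{h^{1/4}}{\sqrt n}\Big).
\]
\end{Theorem}

Appendix~\ref{app:upper} contains the proof. Without outliers, the bias is thus below any prescribed power of $n$. The selection step \eqref{eq:spread} is an exhaustive search, so we make no claim of computational efficiency for $\hat\theta$. For a given contrast, both the dimension and the logarithm disappear from the effect of the outliers.

\begin{Theorem}\label{thm:contrast}
Under Assumptions~\ref{as:A} to~\ref{as:C} and \eqref{eq:regime}, there is a constant $M_0$ such that, for every $M\ge M_0$, every unit vector $s$ and every contamination,
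\[
\big|\E[\hat\tau]-s^T\theta_0\big|\le CM\Big(\frac kn+n^{-a}\Big),\qquad
\big\|\hat\tau-s^T\theta_0-\bar\xi_s\big\|_{L^2}\le C\Big(\frac{Mk}n+\frac{M\sqrt h+M^{-2}}{\sqrt n}\Big).
\]
\end{Theorem}

The proof is also in Appendix~\ref{app:upper}. The level $M$ trades efficiency against robustness. Given the derivatives of $\varphi$, computing $\hat\tau$ takes $N+1$ semidefinite programs and $n^{O(K)}$ arithmetic operations. If $p\le n^{1-\delta}$ for a fixed $\delta>0$, then $K$ is bounded and the cost is polynomial. In all of \eqref{eq:regime} it is quasi-polynomial. By comparison, in Gaussian linear regression with unknown covariance and $n\le p^{2-\delta}$, \citet{DKS19} give statistical query evidence that no polynomial-time algorithm estimates the whole vector with error $o(\sqrt{k/n})$.

We next turn to optimality. For a vector estimator $T$ and a scalar estimator $T'$, let
\[
\Bias_k(T):=\sup\|\E[T]-\theta_0\|,\qquad\Risk_k(T',s):=\sup\|T'-s^T\theta_0\|_{L^2},
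\]
with suprema over $\theta_0\in\Theta$ and all contaminations. Estimators are required to have second moments bounded over $\Theta$ on uncontaminated samples. The bound may depend arbitrarily on $n$ and $p$.

\begin{Theorem}\label{thm:lower}
Under Assumption~\ref{as:D}, for $1\le k\le n$ and $p\le n$, all estimators $T$, $T'$ and all unit vectors $s$ satisfy
\[
\Bias_k(T)\ge\frac{\sqrt{kp}}{2C_0n},\qquad\Risk_k(T',s)\ge c\Big(\frac1{\sqrt n}+\frac kn\Big).
\]
The first bound holds even if the positions and values of the outliers are fixed before the sample is drawn.
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. The second bound follows from a standard two-point argument. The first uses outliers at fixed values, and we do not claim it when the outliers are required to be independent draws from one distribution. Together, the three theorems give \eqref{eq:intro1} and \eqref{eq:intro2}.

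\begin{Corollary}\label{cor}
Suppose that Assumptions~\ref{as:A} to~\ref{as:D} hold for every $\theta_0\in\Theta$, that \eqref{eq:regime} holds, and that $k\ge1$.
\begin{enumerate}
\item[(i)] If $k\log(en/k)\le p$, then
\[
\inf_T\Bias_k(T)\asymp\frac{\sqrt{kp}}n,\qquad\inf_T\sup_{\|s\|=1}\Risk_k(s^TT,s)\asymp\frac1{\sqrt n}+\frac{\sqrt{kp}}n .
\]
\item[(ii)] For every unit vector $s$, $\inf_{T'}\Risk_k(T',s)\asymp n^{-1/2}+k/n$.
\end{enumerate}
Suppose in addition that $\varphi$ is the score and let $n\to\infty$. Call $T'$ efficient for $s$ if, uniformly over $\theta_0$ and the contamination,
\[
\sqrt n\,(s^TJ^{-1}s)^{-1/2}(T'-s^T\theta_0)\xrightarrow{\;d\;}\mathcal N(0,1).
\]
\begin{enumerate}
\item[(iii)] If $p\ge\sqrt{n\log n}$, an estimator with $\Bias_k=o(n^{-1/2})$ exists if and only if $kp/n\to0$. In that case $\hat\theta$ is such an estimator, and $s^T\hat\theta$ is efficient for every sequence of unit vectors $s$.
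\item[(iv)] An efficient estimator for $s$ exists if and only if $k/\sqrt n\to0$. In that case, if $M\to\infty$ slowly enough, then $\hat\tau$ is efficient, its bias is $o(n^{-1/2})$, and $\hat\sigma^2/(s^TJ^{-1}s)\to1$ in probability.
\end{enumerate}
\end{Corollary}

When $k\log(en/k)>p$, our bounds on the second quantity in (i) differ by at most a factor of order $\sqrt{\log(en/k)}$. We have not determined whether this factor is needed, nor whether the restriction $p\le cn/\log n$ can be relaxed. The next result supplies the initial estimator.

\begin{Proposition}\label{prop:init}
Suppose that Assumptions~\ref{as:A} and~\ref{as:B} and \eqref{eq:regime} hold, that $\varphi=\partial_\eta\psi$, and that
\begin{equation}\label{eq:ident}
\E\psi(X_1^T\theta_0,y_1)-\E\psi(X_1^T\theta,y_1)\ge\|\theta-\theta_0\|^2/C_0\qquad\text{for all }\theta\in\Theta .
\end{equation}
Let $\omega\in[0,1]^n$ maximize $\sum_i\omega_i$ subject to the first constraint in \eqref{eq:sdp}. Then a maximizer $\tilde\theta$ of $\sum_i\omega_i\psi(X_i^T\theta,y_i)$ over $\Theta$ satisfies Assumption~\ref{as:C}.
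\end{Proposition}

The proof is in Appendix~\ref{app:models}.

\section{Application to Binary Response Models}\label{sec:app}

We now consider the two models studied by \citet{GKOV20}. Write $\mu(u):=1/(1+e^{-u})$. In this section each covariate vector $x$ satisfies
\begin{equation}\label{eq:design}
\E\exp\{(x^Tv)^2/R^2\}\le2,\qquad\E(x^Tv)^2\ge1/R
\end{equation}
for a constant $R\ge1$ and all unit vectors $v$. The distribution of the covariates does not depend on the parameter. The results concern rates: we have not optimized the constants and report no numerical experiments.

\subsection{Robust Bias Reduced Estimators for the Logistic Regression}

Here $q=1$, $\Pr(y=1\mid x)=\mu(x^T\theta_0)$, $\varphi(\eta,y)=y-\mu(\eta)$ and $\Theta=\{\|\theta\|\le R\}$.

\begin{Proposition}\label{prop:logit}
Under \eqref{eq:regime} and \eqref{eq:design}, Assumptions~\ref{as:A} to~\ref{as:D} hold for every $\theta_0\in\Theta$, with $C_0$ depending only on $R$ and with the initial estimator of Proposition~\ref{prop:init}.
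\end{Proposition}

All conclusions of Section~\ref{sec:main} therefore apply. The upper bounds cover misclassified responses as well as leverage points. The initial estimator solves two convex programs, so the whole computation of $\hat\tau$ is polynomial when $p\le n^{1-\delta}$. Both estimators are finite on every sample, including separated ones, although \eqref{eq:regime} does not reach the dimensions at which separation is typical.

\subsection{Robust Bias Reduced Estimators for the Random Intercept Logistic Regression}

An observation is now a cluster of $n_\circ\ge2$ responses, with $n_\circ$ fixed. Given the covariates and an independent $u\sim\mathcal N(0,\sigma^2)$, the responses are independent with success probabilities $\mu(x_j^T\beta+u)$. We take $\theta=(\beta,\sigma^2)$ in $\Theta=\{\|\beta\|\le R\}\times[v_-,v_+]$, where $0<v_-<v_+$. The $q=n_\circ+1$ linear predictors are $X^T\theta=(x_1^T\beta,\dots,x_{n_\circ}^T\beta,\sigma^2)$, and $\varphi$ is the score of the marginal likelihood. Thus $n$ counts the clusters and $k$ the contaminated clusters.

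\begin{Proposition}\label{prop:glmm}
The conclusion of Proposition~\ref{prop:logit} holds for this model, with $C_0$ depending only on $(R,n_\circ,v_-,v_+)$.
\end{Proposition}

In particular, the variance component can be estimated efficiently with up to $cn/\log n$ fixed effects and $o(\sqrt n)$ arbitrary clusters. The initial maximization need not be convex in this model, and we do not bound its cost. Both propositions are proved in Appendix~\ref{app:models}.

\appendix

\section{Proof of Theorems \ref{thm:vector} and \ref{thm:contrast}}\label{app:upper}

We first bound the penalty and establish the identity for which it is designed. We then study the stationary point on uncontaminated data, and finally compare it with the output of \eqref{eq:iter}.

We shall use samples of any size $m\ge n-1$, keeping $p$ and $K$ fixed. Put $h_m:=(p+\log m)/m$. If $c$ in \eqref{eq:regime} is small, then $n$ is large, $14\le K\le\log n$, and $h_m\le h\sqrt{n/m}$ for $m\ge n$. In particular $Kh_m\le2c$ for all $m\ge n-1$. Throughout, $\|b\|\le1$.

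\subsection{Size of the Penalty}

Write $\ell_i(\phi)=f(\eta_i,y_i)$ with $\eta_i:=U_i^T\phi$, where
\[
U_i:=\begin{pmatrix}X_i&0&b\\0&X_i&0\end{pmatrix},\qquad f\{(\eta,\eta',\eta''),y\}:=\eta''+\tanh(\eta')^T\varphi(\eta,y).
\]
For some constant $\rho>0$, the gradient of $f(\cdot,y)$ is holomorphic and bounded within distance $3\rho$ of $\mathcal D':=\mathcal D\times\R^{q+1}$. Within distance $2\rho$, the partial derivatives of $f$ of order $d\ge1$ are therefore bounded by $C^dd!$.

The quantities $H$ and $A_j$ depend on $\phi$ only through the $\eta_i$. We regard the $\eta_i$ and $\omega_i$ as free complex variables, indexed by any finite collection of observations. A point $(\eta,\omega)$ is \emph{regular} at scale $m$, with envelope $w$, if for all $i$
\begin{equation}\label{eq:regular}
\begin{gathered}
\operatorname{dist}(\eta_i,\mathcal D')\le\rho,\qquad|\omega_i|\le w_i,\qquad\|U_i\|^2\le Cmh_m,\\
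\Big\|\sum_lw_lU_lU_l^T\Big\|\le Cm,\qquad\|H^{-1}\|\le C/m.
\end{gathered}
\end{equation}

\begin{Lemma}\label{lem:size}
At a regular point, the following bounds hold with $\alpha_j:=(Cjh_m)^j$, where $C$ also depends on the constants in \eqref{eq:regular}:
\begin{gather}
|A_j|\le\alpha_j\|w\|_1,\qquad|\partial_{\omega_i}A_j|\le\alpha_j,\qquad\|\partial_{\eta_i}A_j\|\le\alpha_jw_i,\label{eq:size1}\\
\|\nabla A_j\|\le\alpha_j\sqrt{m\|w\|_1},\qquad\|\nabla^2A_j\|\le\alpha_jm,\qquad\Big\|\sum_ld_l\,\partial_{\omega_l}\nabla A_j\Big\|\le\alpha_j\sqrt{m\|d\|_1},\label{eq:size2}
\end{gather}
the last one for every $d$ with $|d_l|\le w_l$ for all $l$. Moreover, $\sum_{j\le K}\alpha_j\le Ch_m$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a graph inequality.} Take a connected bridgeless multigraph with $E$ edges and $E-j+1$ vertices. Give each vertex $v$ an index $i_v$. Each edge $\{v,v'\}$ contributes the factor $x_{i_v}^T(-mH^{-1})x'_{i_{v'}}$, where $x_i$ and $x_i'$ are columns of $U_i/\sqrt m$ whose positions are specified by the edge. One vertex, the root, has a fixed index. Every other vertex contributes a factor $g_v(i_v)$ with $|g_v(i)|\le w_i$. We claim that the sum of the product of all factors, over the indices of the non-root vertices, has modulus at most $C^Eh_m^j$.

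For a single loop this is immediate. Suppose next that the graph is loopless and 2-connected, counting two vertices joined by parallel edges as 2-connected. Let $e=\{o,o'\}$ be an edge at the root $o$. By the $st$-numbering theorem \citep{LEC67}, the vertices can be ordered with $o$ first and $o'$ last so that every other vertex has an earlier and a later neighbour. Orient all edges except $e$ forwards, and direct $e$ from $o'$ to a second copy of $o$, placed at the end. Each non-root vertex now has $r\ge1$ incoming and $r'\ge1$ outgoing edges. It acts as the operator
\[
\sum_ig_v(i)\,Y_i'Y_i^T:\ (\mathbb C^{2p})^{\otimes r}\to(\mathbb C^{2p})^{\otimes r'},
\]
where $Y_i$ and $Y_i'$ are tensor products of $r$ and $r'$ columns of $U_i/\sqrt m$. We have $Y_iY_i^T\preceq(Ch_m)^{r-1}(U_iU_i^T/m)\otimes I$, and similarly for $Y_i'$. By the Cauchy--Schwarz inequality, the norm of the operator is at most $C(Ch_m)^{(r+r'-2)/2}$. The sum to be bounded is obtained by composing, in the chosen order, these operators and the matrices $-mH^{-1}$, each tensored with an identity. The two copies of the root supply the initial and final vectors, whose norms have product at most $(Ch_m)^{\deg(o)/2}$. The total exponent of $h_m$ is $E-(E-j)=j$, as claimed.

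A general bridgeless graph is a tree-like union of loops and 2-connected pieces, joined at single vertices. Sum out a piece farthest from the root, keeping fixed the index of the vertex at which it is attached. By the previous case, this multiplies the factor at that vertex by a uniformly bounded function. The claim follows by induction, since $E$ and $j$ are additive over the pieces.

\emph{Step 2: summation over diagrams.} In an admissible diagram of order $j$, at most $2j$ vertices lie in cells of size two or more, and these include all leaves. A tree has fewer vertices of degree at least three than leaves, so $V\le4j$. The quotient has $V-1$ edges and $V-j$ vertices.

Expand the derivatives in \eqref{eq:val} in the $2q+1$ coordinates of $\eta_i$. This gives at most $C^V$ sums of the type in Step 1, with any one cell as root, multiplied by constants of total size at most $C^V\prod_vd_v!$, where $d_v$ is the degree of $v$ in $\mathcal T$. Summing over the index of the root costs $\|w\|_1$.

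There are $(V-2)!/\prod_v(d_v-1)!$ labelled trees with given degrees, and at most $4^V$ degree sequences. Hence $\sum_{\mathcal T}\prod_vd_v!\le C^VV!$. The sum of $\prod_B(|B|-1)!$ over partitions with $V-j$ cells is the number of permutations with $V-j$ cycles. This is the $j$th elementary symmetric function of $1,\dots,V-1$, which is at most $(V^2/2)^j/j!\le(Cj)^j$. The first bound in \eqref{eq:size1} follows.

A derivative in $\omega_i$ or $\eta_i$ acts on a cell or on one of the matrices $H^{-1}$. In the first case it fixes the index of that cell to $i$. In the second it subdivides an edge by a vertex of index $i$, which changes neither $j$ nor the absence of bridges. Take this cell or vertex as the root. A derivative in $\omega_i$ removes the weight of the root, while a derivative in $\eta_i$ retains it. The additional factors are polynomial in $V$, so the other two bounds in \eqref{eq:size1} follow.

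\emph{Step 3: second derivatives.} Perturb each $\eta_i$ by at most $\varepsilon$ and each $\omega_i$ by at most $\varepsilon w_i$. Then $H$ changes by at most $C\varepsilon m$. For a small constant $\varepsilon\le\rho$, Steps 1 and 2 still apply, with doubled constants and envelope. Cauchy's estimate, applied to \eqref{eq:size1} along directions with suitably chosen phases, gives
\[
\sum_l\|\partial_{\eta_l}\partial_{\eta_i}A_j\|\le\alpha_jw_i,\qquad\sum_i\nu_{li}\le\alpha_j,\qquad\sum_lw_l\nu_{li}\le\alpha_jw_i,
\]
where $\nu_{li}:=\|\partial_{\omega_l}\partial_{\eta_i}A_j\|$ and the constant in $\alpha_j$ has been enlarged. For a unit vector $v$, the Cauchy--Schwarz inequality yields
\[
\sum_{l,i}|d_l|\,\nu_{li}\|U_i^Tv\|\le\big(\alpha_j\|d\|_1\big)^{1/2}\Big(\alpha_j\sum_iw_i\|U_i^Tv\|^2\Big)^{1/2}\le C\alpha_j\sqrt{m\|d\|_1}.
\]
This is the last bound in \eqref{eq:size2}. The bound on $\nabla^2A_j$ follows in the same way from the first of the three estimates, and the bound on $\nabla A_j$ from $\sum_i\alpha_jw_i\|U_i^Tv\|\le C\alpha_j\sqrt{m\|w\|_1}$. Finally, $\alpha_j\le Cjh_m(CKh_m)^{j-1}$ for $j\le K$, and $Kh_m$ is small.
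\end{proof}

\subsection{A Jackknife Identity}

Let $\Gamma_t:=L+\sum_{j\ge1}t^jA_j$, a formal power series in $t$, and let $e_i$ be the $i$th coordinate vector in the space of weights.

\begin{Lemma}\label{lem:jack}
Suppose that $H(\phi,\omega)$ is invertible. Let $u_i$ be the formal series in $t$, without constant term, which solves
\begin{equation}\label{eq:ui}
\nabla\Gamma_t(\phi+u_i,\omega-te_i)=\nabla\Gamma_t(\phi,\omega).
\end{equation}
With omitted arguments equal to $(\phi,\omega)$, the following two series vanish:
\begin{align*}
D_1(t)&:=\sum_i\omega_i\big\{\Gamma_t-\Gamma_t(\phi+u_i,\omega-te_i)+u_i^T\nabla\Gamma_t\big\}-t\,\Gamma_t,\\
D_2(t)&:=\nabla^2\Gamma_t\sum_i\omega_iu_i-t\,\nabla\Gamma_t .
\end{align*}
\end{Lemma}

\begin{proof}
By \eqref{eq:ui}, $D_2=\nabla D_1$, so it suffices to treat $D_1$. Write $\stat$ for the value at the locally unique stationary point, and define
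\[
\Phi(\omega,\chi):=\stat_{\phi'}\{L(\phi',\omega)-\chi^T\phi'\}
\]
for weights near the given ones and $\chi$ near $\nabla L(\phi,\omega)$. This function is analytic and locally homogeneous of degree one, so
\begin{equation}\label{eq:euler}
\sum_i\omega_i\partial_{\omega_i}\Phi=\Phi-\chi^T\partial_\chi\Phi .
\end{equation}

\emph{Step 1: from derivatives to differences.} For an analytic function $g$ of the weights, set
\[
(\mathcal W_tg)(\omega):=\exp\Big\{\sum_i\omega_i\sum_{r\ge2}\frac{(-t)^{r-1}}r\,\partial_{\delta_i}^r\Big\}\,g(\omega+\delta)\Big|_{\delta=0}.
\]
If $g(\omega)=e^{x^T\omega}$, then $\mathcal W_tg=\prod_i(1+tx_i)^{\omega_i/t}$. For such $g$, both sides of
\[
t\,\mathcal W_t(\omega_i\partial_{\omega_i}g)(\omega)=\omega_i\{(\mathcal W_tg)(\omega)-(\mathcal W_tg)(\omega-te_i)\}
\]
equal $t\omega_ix_i(1+tx_i)^{-1}\mathcal W_tg$. At each order in $t$, both sides are differential operators of finite order applied to $g$. Since they agree on exponentials, they agree for all $g$. Applying $\mathcal W_t$ to \eqref{eq:euler}, and writing $\Phi_t:=\mathcal W_t\Phi$, we obtain
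\begin{equation}\label{eq:euler2}
\sum_i\omega_i\{\Phi_t(\omega,\chi)-\Phi_t(\omega-te_i,\chi)\}=t\,(\Phi_t-\chi^T\partial_\chi\Phi_t).
\end{equation}

\emph{Step 2: identification of $\Phi_t$.} We claim that
\begin{equation}\label{eq:legendre}
\Phi_t(\omega,\chi)=\stat_{\phi'}\{\Gamma_t(\phi',\omega)-\chi^T\phi'\}.
\end{equation}
We use the classical tree formula \citep[Chapter 3]{Eti24}. If $W$ is a formal series in $u$ and some auxiliary variables, whose terms of degree at most two in $u$ vanish when the auxiliary variables do, then
\begin{equation}\label{eq:tree}
\stat_u\Big\{\frac12u^THu+W(u)\Big\}=\sum_{V\ge1}\frac1{V!}\sum_{\mathcal T}\prod_{\{v,v'\}\in\mathcal T}(-\nabla_v^TH^{-1}\nabla_{v'})\prod_{v=1}^VW(u_v)\Big|_{u_1=\dots=u_V=0}.
\end{equation}
To recall why, multiply $W$ by a scalar $x$. Iterating $u=-xH^{-1}\nabla W(u)$ expands $xW(u)$ over rooted trees. As $xW(u)$ is $x\partial_x$ of the stationary value, integration in $x$ removes the root.

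Let $\bar\phi$ be the stationary point defining $\Phi(\omega,\chi)$, and let $H=H(\bar\phi,\omega)$. Let $W_0(u)$ be the part of $L(\bar\phi+u,\omega)$ of degree at least three in $u$. Formula \eqref{eq:tree} with $W=W_0+\sum_i\delta_i\ell_i(\bar\phi+u)$ expands $\Phi(\omega+\delta,\chi)-\Phi(\omega,\chi)$ over trees whose vertices carry either $W_0$ or a linear form in $\delta$. The operator $\mathcal W_t$ sums over the partitions of the latter vertices into cells of size at least two. It gives each cell $B$ a common index $i$ and the weight $(-t)^{|B|-1}(|B|-1)!\,\omega_i$. A vertex carrying $W_0$ contributes only if its degree is at least three, and it then acts as a singleton cell. Therefore
\begin{equation}\label{eq:alldiag}
\Phi_t=\Phi+\sum_{G\text{ admissible}}t^{\operatorname{order}(G)}\val_G(\bar\phi,\omega).
\end{equation}

The right side of \eqref{eq:legendre} equals $\Phi$ plus \eqref{eq:tree} with $W=W_0+\sum_jt^jA_j(\bar\phi+u,\omega)$. In each $A_j$, substitute
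\[
-H(\bar\phi+u,\omega)^{-1}=\sum_{r\ge0}(-H^{-1})\{\nabla^2W_0(u)(-H^{-1})\}^r .
\]
This subdivides the edges by singletons of degree two. If the number of vertices rises from $V$ to $V'$, the labels can be assigned in $V'!/V!$ ways preserving the order of the original ones, which turns $1/V!$ into $1/V'!$. Consequently $W(u)$ is the sum over \emph{all} irreducible diagrams, admissible or not and including the one-vertex diagram, evaluated as follows: singletons carry $W_0$, the other vertices carry $\ell_i(\bar\phi+\cdot)$, edges carry $-H^{-1}$, and all arguments are set to $u$.

By the Leibniz rule, \eqref{eq:tree} now joins such diagrams along a tree, each new edge being attached to one vertex in each of two diagrams. The new edges are exactly the bridges of the resulting quotient. Conversely, take any diagram whose quotient has $r$ bridges. Removing them splits both the tree and the quotient into $r+1$ components, so each component is an irreducible diagram. Joining and splitting are inverse operations. The factorial weights agree, because $V$ labels can be distributed among ordered components of sizes $V_0,\dots,V_r$ in $V!/\prod_lV_l!$ ways, and the components can be ordered in $(r+1)!$ ways. At $u=0$ only admissible diagrams survive. We recover \eqref{eq:alldiag}, which proves \eqref{eq:legendre}.

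\emph{Step 3.} Substitute $\chi=\nabla\Gamma_t(\phi,\omega)$ in \eqref{eq:euler2}. The stationary points in \eqref{eq:legendre} are then $\phi$ for the weights $\omega$, and $\phi+u_i$ for the weights $\omega-te_i$. Since $\partial_\chi\Phi_t=-\phi$, equation \eqref{eq:euler2} becomes $D_1=0$.
\end{proof}

\subsection{The Uncontaminated Sample}

Let $\phi_*:=(\theta_0,0)$ and $H_*:=\E\nabla^2\ell_1(\phi_*)$. Differentiating \eqref{eq:ell} shows that $PH_*=\operatorname{diag}(J,J^T)$, so $v^TPH_*v\ge4\lambda\|v\|^2$.

At $\theta=\theta_0$, Assumption~\ref{as:B} gives $\E\ell_1=b^T\theta_0$ and $\E\nabla_\gamma\ell_1=0$ for every $\gamma$. Moreover $\E\nabla_\theta\ell_1=b-J^T\gamma+O(\|\gamma\|^3)$, with derivative $-J^T+O(\|\gamma\|^2)$ in $\gamma$. If $\|b\|\le1/M_0$ with $M_0$ large, the contraction principle therefore gives a stationary point $\phi_b=(\theta_0,\gamma_b)$ of $\E\ell_1$ with
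\begin{equation}\label{eq:gammab}
\gamma_b=J^{-T}b+O(\|b\|^3).
\end{equation}

For an uncontaminated sample of size $m$, let $\mathcal E_m$ be the event that \eqref{eq:spread}, with $m$ in place of $n$, holds for all nonempty $S\subset\{1,\dots,m\}$, and that
\[
\|\nabla L(\phi_b,\one)\|\le Cm\sqrt{h_m},\qquad\|H(\phi_*,\one)-mH_*\|\le Cm\sqrt{h_m}.
\]
For fixed $S$ and a unit vector $v$, we have $\Pr(\sum_{i\in S}\|X_i^Tv\|^2>C_0^2x)\le2^{|S|}e^{-x}$. Take a union bound over a $1/4$-net of the sphere, of size $9^p$, and over the subsets, using $|S|\log(em/|S|)\ge\log m$. Apply Bernstein's inequality on nets to the other two conditions. For large enough $C_1$ and $C$, this gives
\begin{equation}\label{eq:good}
\Pr(\mathcal E_m^c)\le m^{-2a-10}.
\end{equation}

On $\mathcal E_m$, whenever $\|\phi-\phi_*\|\le x\le1/C_0$,
\begin{equation}\label{eq:hess}
\|H(\phi,\one)/m-H_*\|\le C(\sqrt x+\sqrt{h_m}).
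\end{equation}
Indeed, at most $Cmx$ indices have $\|U_i^T(\phi-\phi_*)\|>\sqrt x$. By \eqref{eq:spread}, they contribute at most $C\{p+mx\log(e/x)\}$ to $H(\phi,\one)-H(\phi_*,\one)$. The other indices contribute at most $Cm\sqrt x$.

Fix $r\le1/C_0$, and then $c$, so that the right side of \eqref{eq:hess} is at most $\lambda$ for $x=r$. Let $\mathcal B$ be the ball of centre $\phi_*$ and radius $r$. Set $r_0:=r/8$, and take $M_0$ so large that $\|\phi_b-\phi_*\|\le r/8$. On $\mathcal E_m$, every point of $\mathcal B$ is regular with unit weights and envelope, and Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:mono}
v^TP\,\nabla^2\Gamma(\phi,\one)v\ge2\lambda m\|v\|^2,\qquad\|\nabla^2\Gamma(\phi,\one)\|\le Cm\qquad(\phi\in\mathcal B),
\end{equation}
as well as $\|\nabla\Gamma(\phi_b,\one)\|\le Cm\sqrt{h_m}$. The field $P\nabla\Gamma(\cdot,\one)$ is thus strongly monotone on $\mathcal B$ and points outwards on a sphere of radius $C\sqrt{h_m}$ around $\phi_b$. It has a unique zero $\phi_m^\circ=(\theta_m^\circ,\gamma_m^\circ)$ in $\mathcal B$, and
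\begin{equation}\label{eq:cons}
\|\phi_m^\circ-\phi_b\|\le C\sqrt{h_m}\le r/8 .
\end{equation}
Put $\tau_m^\circ:=\Gamma(\phi_m^\circ,\one)/m$. Outside $\mathcal E_m$, set $(\phi_m^\circ,\tau_m^\circ):=(\phi_b,b^T\theta_0)$. These random variables are bounded by $C$. A subscript $-i$ denotes the same variables computed without observation $i$. Let $\mathcal E_m^+$ be the intersection of $\mathcal E_m$ with the events $\mathcal E_{m-1}$ for the $m$ leave-one-out samples.

\begin{Lemma}\label{lem:bias}
On $\mathcal E_n^+$ we have $\|\phi_{-i}^\circ-\phi_n^\circ\|\le C\sqrt{h/n}$ for every $i$. Moreover,
\[
\|\E\phi_n^\circ-\phi_b\|+|\E\tau_n^\circ-b^T\theta_0|\le Cn^{-a}.
\]
\end{Lemma}

\begin{proof}
Let $m\ge n$, work on $\mathcal E_m^+$, and take $\phi=\phi_m^\circ$, $\omega=\one$ and $H=H(\phi,\one)$. In this proof, truncate $\Gamma_t$ after the term $t^KA_K$. Consider complex $u$ and $t$ with
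\[
\|u\|\le\varepsilon/\sqrt{mh_m},\qquad|t|\le t_0:=\varepsilon^2/(Kh_m),
\]
where $\varepsilon$ is a small constant. We take $c$ small relative to $\varepsilon$, so that $2\le t_0\le m$.

We have $\|U_l^Tu\|\le C\varepsilon$ for all $l$, and $\|H(\phi+u,\one-te_i)-H\|\le C\varepsilon m$. Hence $(\phi+u,\one-te_i)$ is regular with envelope $\one+t_0e_i$, with constants not depending on $\varepsilon$. Also $\sum_{j\le K}|t|^j\alpha_j\le C\varepsilon^2$. By \eqref{eq:size2}, the map
\[
u\mapsto u-H^{-1}\{\nabla\Gamma_t(\phi+u,\one-te_i)-\nabla\Gamma_t(\phi,\one)\}
\]
has Lipschitz constant at most $C\varepsilon$. Its value at $u=0$ has norm at most
\[
\frac Cm\big(t_0\sqrt{mh_m}+\varepsilon^2\sqrt{mt_0}\big)\le\frac{C\varepsilon^2}{\sqrt{mh_m}}.
\]
For small $\varepsilon$ it is therefore a contraction of the ball. Its fixed point $u_i(t)$ solves \eqref{eq:ui}, is holomorphic in $t$, vanishes at $t=0$ and is real for real $t$.

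At $t=1$, the value of the map at zero has norm at most $C(\sqrt{mh_m}+h_m\sqrt m)/m$, so $\|u_i(1)\|\le C\sqrt{h_m/m}$. The point $\phi+u_i(1)$ lies in $\mathcal B$ and is a zero of $\nabla\Gamma(\cdot,\one-e_i)$. It therefore equals $\phi_{-i}^\circ$, which proves the first claim.

Form $D_1$ and $D_2$ from the truncated $\Gamma_t$ and these $u_i(t)$. They are holomorphic for $|t|\le t_0$, and bounded there by $Cm^2$ by Lemma~\ref{lem:size}. Truncation does not affect their Taylor coefficients up to order $K$, which vanish by Lemma~\ref{lem:jack}. The Schwarz lemma gives $|D_1(1)|+\|D_2(1)\|\le Cm^2t_0^{-K-1}$. Since $\nabla\Gamma(\phi,\one)=0$,
\[
D_1(1)=m(m-1)\Big(\tau_m^\circ-\frac1m\sum_i\tau_{-i}^\circ\Big),\qquad D_2(1)=\nabla^2\Gamma(\phi,\one)\sum_i(\phi_{-i}^\circ-\phi_m^\circ).
\]
By \eqref{eq:mono}, the vector $Z_m:=(\phi_m^\circ,\tau_m^\circ)$ thus differs from the average of its leave-one-out versions by at most $Ct_0^{-K-1}$.

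For $c\le\varepsilon^4$ we have $t_0^{-1}\le(h\log n)^{1/2}(n/m)^{1/2}$. The choice of $K$ then gives $t_0^{-K-1}\le n^{-a-5}(n/m)^2$. Each leave-one-out version has the distribution of $Z_{m-1}$. Taking expectations and using \eqref{eq:good},
\[
\|\E Z_m-\E Z_{m-1}\|\le Cn^{-a-5}(n/m)^2+Cm^{-2a-9}.
\]
As $m\to\infty$, $\E Z_m\to(\phi_b,b^T\theta_0)$, by \eqref{eq:cons}, \eqref{eq:size1}, the law of large numbers and bounded convergence. Summing over $m>n$ completes the proof.
\end{proof}

\begin{Lemma}\label{lem:lin}
We have $\|\tau_n^\circ-n^{-1}\sum_i\ell_i(\phi_b)\|_{L^2}\le C\sqrt{h/n}$. If $b=0$, then also $\|s^T(\theta_n^\circ-\theta_0)-\bar\xi_s\|_{L^2}\le Ch^{1/4}/\sqrt n$ for every unit vector $s$.
\end{Lemma}

\begin{proof}
Lemma~\ref{lem:bias} controls the means. For the variances we use the Efron--Stein inequality: $\operatorname{Var}(Z)\le\sum_i\E(Z-Z^{(i)})^2$ whenever $Z^{(i)}$ does not depend on $z_i$ \citep[Theorem 3.1]{BLM13}. The differences $Z-Z^{(i)}$ used below have $L^4$ norm $O(n)$. By \eqref{eq:good}, the complement of $\mathcal E_n^+$ contributes $O(n^{-2})$ to their second moments, so we work on $\mathcal E_n^+$. Write $u_i:=\phi_{-i}^\circ-\phi_n^\circ$.

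For the first claim take $Z=n\tau_n^\circ-\sum_l\ell_l(\phi_b)$ and $Z^{(i)}=(n-1)\tau_{-i}^\circ-\sum_{l\ne i}\ell_l(\phi_b)$. By stationarity, $\Gamma(\phi_n^\circ,\one)-\Gamma(\phi_{-i}^\circ,\one)=O(n\|u_i\|^2)=O(h)$. Together with \eqref{eq:size1}, this gives
\[
Z-Z^{(i)}=\ell_i(\phi_{-i}^\circ)-\ell_i(\phi_b)+O(h).
\]
The difference on the right is bounded by $C\|U_i^T(\phi_{-i}^\circ-\phi_b)\|$. Since $\phi_{-i}^\circ$ is independent of $z_i$, its second moment is $O(h)$ by \eqref{eq:cons}. Hence $\operatorname{Var}(Z)\le Cnh$, as required.

Now let $b=0$, so that $\phi_b=\phi_*$. Put $\bar s:=(s,0)$ and
\[
Q:=\frac{\nabla^2\Gamma(\phi_n^\circ,\one)}n,\quad Q_i:=\frac{\nabla^2\Gamma(\phi_{-i}^\circ,\one-e_i)}n,\quad\zeta:=Q^{-1}\bar s,\quad\zeta_i:=Q_i^{-1}\bar s,\quad g:=\max_l\|U_l^T\zeta\|.
\]
Let $\phi'$ lie between $\phi_n^\circ$ and $\phi_{-i}^\circ$, and $\omega'$ between $\one$ and $\one-e_i$. For a small constant $\varepsilon$, the function
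\[
x\mapsto\nabla\Gamma(\phi'+x\zeta,\omega')-\nabla\Gamma(\phi_n^\circ+x\zeta,\one)
\]
is holomorphic on $|x|\le\varepsilon/g$, where all the points involved are regular. By \eqref{eq:size2} it is bounded there by $Cn\|u_i\|+C\sqrt{nh}\le C\sqrt{nh}$. Cauchy's estimate gives
\begin{equation}\label{eq:third}
\|\{\nabla^2\Gamma(\phi',\omega')-nQ\}\zeta\|\le Cg\sqrt{nh}.
\end{equation}
As $\zeta_i-\zeta=Q_i^{-1}(Q-Q_i)\zeta$, it follows that $\|U_i^T(\zeta_i-\zeta)\|\le Cgh$. Hence $g\le2\max_i\|U_i^T\zeta_i\|$. Define $\zeta_i$ to be zero when $\mathcal E_{n-1}$ fails for the sample without $i$. It is then bounded and independent of $z_i$, so Assumption~\ref{as:A} gives $\E[g^2;\mathcal E_n^+]\le C\log n$.

With $A:=\Gamma-L$, the two stationarity equations imply
\[
\nabla\Gamma(\phi_{-i}^\circ,\one)-\nabla\Gamma(\phi_n^\circ,\one)=\nabla\ell_i(\phi_{-i}^\circ)+\big\{\nabla A(\phi_{-i}^\circ,\one)-\nabla A(\phi_{-i}^\circ,\one-e_i)\big\}.
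\]
Multiply by $\zeta^T$. By \eqref{eq:third}, the left side becomes $n\bar s^Tu_i+O(gh)$. The term in braces contributes $O(gh)$, by Cauchy's estimate applied to $A(\phi_{-i}^\circ+x\zeta,\one)-A(\phi_{-i}^\circ+x\zeta,\one-e_i)=O(h)$. Replacing $\zeta$ by $\zeta_i$ in the remaining term, we obtain
\[
n\,s^T(\theta_n^\circ-\theta_{-i}^\circ)=-\zeta_i^T\nabla\ell_i(\phi_{-i}^\circ)+O(gh).
\]
Let $\zeta_*:=H_*^{-1}\bar s=(0,-J^{-T}s)$, so that $\xi_i=-\zeta_*^T\nabla\ell_i(\phi_*)$. The first term on the right differs from $\xi_i$ by at most
\[
C\|U_i^T(\zeta_i-\zeta_*)\|+C\|U_i^T\zeta_*\|\,\|U_i^T(\phi_{-i}^\circ-\phi_*)\|.
\]
By \eqref{eq:hess}, \eqref{eq:cons} and \eqref{eq:size2}, we have $\|\zeta_i-\zeta_*\|\le Ch^{1/4}$. By independence, the last display has second moment $O(\sqrt h)$. The term $O(gh)$ has second moment $O(h^2\log n)=O(h)$. The Efron--Stein inequality with $Z=ns^T\theta_n^\circ-\sum_l\xi_l$ and $Z^{(i)}=ns^T\theta_{-i}^\circ-\sum_{l\ne i}\xi_l$ gives $\operatorname{Var}(Z)\le Cn\sqrt h$.
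\end{proof}

\subsection{The Contaminated Sample}

\begin{proof}[Proof of Theorems~\ref{thm:vector} and~\ref{thm:contrast}]
Work on the event that $\mathcal E_n$ holds and $\|\tilde\theta-\theta_0\|\le r_0$. Suppose that the current iterate $\phi$ lies in $\mathcal B$.

By \eqref{eq:spread}, deleting at most $k$ uncontaminated observations changes $H$ by at most $\lambda n$. Together with \eqref{eq:hess}, this shows that the indicator of the unreplaced observations is feasible for both weighting rules. The selected weights therefore sum to at least $n-k$.

Pool the $n$ original observations with the outliers of positive weight. On this collection, let $\omega^\circ$ be the indicator of the original sample, and let $\omega$ be the selected weights, extended by zero. Then $d:=\omega-\omega^\circ$ satisfies $\|d\|_1\le3k$. Put $\Lambda:=\|\sum_i|d_i|U_iU_i^T\|$. Under rule \eqref{eq:sdp}, $\Lambda\le Cn$. Under rule \eqref{eq:spread} with $k\ge1$, $\Lambda\le C\{p+k\log(en/k)\}$, because \eqref{eq:spread} holds both for the deleted original observations and for the retained outliers. If $k=0$, then $d=0$.

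Under both rules, $v^TPH(\phi,\omega)v\ge2\lambda n\|v\|^2$. Under \eqref{eq:sdp} this is a constraint, and under \eqref{eq:spread} it follows from $\|H(\phi,\omega)-H(\phi,\omega^\circ)\|\le C\Lambda\le\lambda n$. As $H$ is linear in the weights, the whole segment from $\omega^\circ$ to $\omega$ is regular at scale $n$, with envelope $\max(\omega,\omega^\circ)$. The $\ell_i$ are bounded, and $\|\sum_id_i\nabla\ell_i\|\le C\sqrt{k\Lambda}$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:size} therefore gives
\begin{align}
|\Gamma(\phi,\omega)-\Gamma(\phi,\omega^\circ)|&\le Ck,\label{eq:pert1}\\
\|\nabla\Gamma(\phi,\omega)-\nabla\Gamma(\phi,\omega^\circ)\|&\le C\sqrt{k\Lambda}+Ch\sqrt{nk}\le Cn\Delta',\label{eq:pert2}
\end{align}
where $\Delta':=\Delta$ under \eqref{eq:spread} and $\Delta':=\sqrt{k/n}$ under \eqref{eq:sdp}.

By \eqref{eq:mono}, $\nabla\Gamma(\phi,\omega^\circ)=n\bar Q(\phi-\phi_n^\circ)$ for a matrix $\bar Q$ with $\|I-\kappa P\bar Q\|^2\le1-4\kappa\lambda+C\kappa^2$. Fix $\kappa$ so small that $\|I-\kappa P\bar Q\|\le1-\kappa\lambda$. Then \eqref{eq:iter} and \eqref{eq:pert2} give
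\[
\|\phi^{(l+1)}-\phi_n^\circ\|\le(1-\kappa\lambda)\|\phi^{(l)}-\phi_n^\circ\|+C\Delta'.
\]
We have $\|\phi^{(0)}-\phi_n^\circ\|\le3r/8$ and $\|\phi_n^\circ-\phi_*\|\le r/4$, and $\Delta'$ is small by \eqref{eq:regime}. By induction, all iterates stay within $r/2$ of $\phi_n^\circ$, hence in $\mathcal B$, and
\begin{equation}\label{eq:final}
\|\phi^{(N)}-\phi_n^\circ\|\le C(\Delta'+n^{-a}).
\end{equation}
For a large enough $C_2$, the final truncation is inactive on this event.

For Theorem~\ref{thm:vector}, \eqref{eq:final} gives $\|\hat\theta-\theta_n^\circ\|\le C(\Delta+n^{-a})$. For Theorem~\ref{thm:contrast}, \eqref{eq:pert1} and the stationarity of $\phi_n^\circ$ give
\[
|\hat\tau/M-\tau_n^\circ|\le Ck/n+C\|\phi^{(N)}-\phi_n^\circ\|^2\le C(k/n+n^{-a}).
\]
The excluded event has probability at most $2n^{-a}$, and both differences are bounded on it. It contributes $O(n^{-a})$ to their means and $O(1/n)=O(\sqrt{h/n})$ to their $L^2$ norms. Theorem~\ref{thm:vector} now follows from Lemmas~\ref{lem:bias} and~\ref{lem:lin}. So does Theorem~\ref{thm:contrast}, because by \eqref{eq:gammab} the variables $M\{\ell_i(\phi_b)-b^T\theta_0\}-\xi_i$ are independent, centred and of $L^2$ norm $O(M^{-2})$.
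\end{proof}

The argument is unaffected if the semidefinite programs are solved only to accuracy $n^{-a}$. This replaces $k$ by $k+n^{-a}$ and alters the constants slightly.

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B$ be the supremum of the norm of the bias of $T$ over outliers with fixed positions and values. We may assume that $B<1/(2C_0)$. Averaging over any external randomization, we may also assume that $T$ is a function of the sample.

For an uncontaminated sample from $F_\theta$, put $\bar T(\theta):=\E_\theta T$ and $g_i:=\E_\theta[T\mid z_i]-\bar T(\theta)$. Let $S$ be a set of $k$ indices. Conditioning on $z_S$ amounts to inserting fixed outliers, so $\|\E_\theta[T\mid z_S]-\theta\|\le B$ almost surely. In particular $\|\bar T(\theta)-\theta\|\le B$. The $g_i$, $i\in S$, are the projections of $\E_\theta[T\mid z_S]-\theta$ onto mutually orthogonal subspaces of $L^2$. Hence $\sum_{i\in S}\E_\theta\|g_i\|^2\le B^2$, and averaging over $S$ gives
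\[
\sum_{i=1}^n\E_\theta\|g_i\|^2\le nB^2/k .
\]
Let $\dot l_\theta$ denote the score of $F_\theta$. In a model that is continuously differentiable in quadratic mean, the expectation of a statistic with locally bounded second moment is continuously differentiable, and its derivative is the covariance with the score \citep[Section I.7]{IH81}. In the interior of the ball of Assumption~\ref{as:D}, we thus have
\[
\operatorname{div}\bar T(\theta)=\sum_i\E_\theta[g_i^T\dot l_\theta(z_i)]\le\Big(\frac{nB^2}k\Big)^{1/2}(nC_0p)^{1/2}.
\]
The ratio of surface to volume of this ball is $C_0p$. By the divergence theorem, applied on concentric balls increasing to it, the average of $\operatorname{div}\bar T$ over the ball is at least $p(1-C_0B)\ge p/2$. Therefore $B\ge\sqrt{kp}/(2\sqrt{C_0}\,n)$, which proves the first bound.

For the second bound, let $\theta$ be the centre of the ball and $\theta':=\theta+\delta s$. The Hellinger distance between $F_\theta$ and $F_{\theta'}$, and hence their total variation distance, is at most $C\delta$. If $\delta=c/\sqrt n$, the two uncontaminated samples are within total variation distance $1/4$.

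If $\delta=ck/n$, couple the two samples coordinate by coordinate, so that the number of disagreements is binomial with mean at most $k/4$. Under $\theta$, let the contamination replace the sample by its coupled version whenever there are at most $k$ disagreements. The result is within total variation distance $1/4$ of the uncontaminated sample under $\theta'$.

In both cases, $T'$ errs by at least $\delta/2$ with probability at least $3/8$ under one of the two distributions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $k\log(en/k)\le p$, then $\Delta\le2\sqrt{kp}/n$. Also $\|\bar\xi_s\|_{L^2}\le C/\sqrt n$ and $\sup_s\Risk_k(s^TT,s)\ge\Bias_k(T)$. Parts (i) and (ii) follow from the three theorems with $M=M_0$.

When $\varphi$ is the score, $\xi_i$ has bounded fourth moment and variance $s^TJ^{-1}s\asymp1$. Lyapunov's theorem therefore applies uniformly to $\bar\xi_s$. If $p\ge\sqrt{n\log n}$ and $kp/n\to0$, then $k^2\log n=o(n)$ and $\sqrt n\Delta\to0$. Theorem~\ref{thm:vector} gives sufficiency in (iii), and Theorem~\ref{thm:lower} gives necessity.

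In (iv), choose $M\to\infty$ with $Mk/\sqrt n\to0$ and $M^4(h+k/n)\to0$. The claims about $\hat\tau$ follow from Theorem~\ref{thm:contrast}. The summands of $\hat\sigma^2/M^2$ are bounded Lipschitz functions of $U_i^T\phi$. By \eqref{eq:cons} and \eqref{eq:final}, restoring the uncontaminated sample and replacing $\phi^{(N)}$ by $\phi_b$ changes $\hat\sigma^2$ by $O\{M^2(\sqrt h+\sqrt{k/n})\}$, with probability tending to one. The resulting average has mean $s^TJ^{-1}s+O(M^{-2})$ and variance $O(1/n)$.

Conversely, suppose that $k\ge\varepsilon\sqrt n$ along a subsequence, for some $\varepsilon>0$. Use the coupling above with $\delta=c\varepsilon/\sqrt n$. Since $k\to\infty$, the total variation distance between the two distributions tends to zero. For an efficient $T'$, the probability of $\{T'\le s^T\theta+\delta/2\}$ would have lower limit above $1/2$ under the first distribution and upper limit below $1/2$ under the second. This is a contradiction.
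\end{proof}

\section{Proof of Propositions \ref{prop:init} to \ref{prop:glmm}}\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Put $\Psi(\theta,z):=\psi(X^T\theta,y)-\psi(X^T\theta_0,y)$. Then $|\Psi(\theta,z)-\Psi(\theta',z)|\le C_0\|X^T(\theta-\theta')\|$, and $\tilde\theta$ maximizes the weighted sum of $\Psi$.

On $\mathcal E_n$ the unreplaced observations are feasible, so the selected weights sum to at least $n-k$. By the Cauchy--Schwarz inequality, the weighted sum on the contaminated sample and the plain sum on the original sample differ by at most $C\sqrt{nk}$, uniformly on $\Theta$.

On $\mathcal E_n$, the original average of $\Psi$ is $C$-Lipschitz in $\theta$. Its terms are sub-Gaussian. A union bound over a $(1/n)$-net of $\Theta$, of size $(Cn)^p$, shows that it is uniformly within $C\sqrt{h\log n}$ of its mean, outside an additional event of probability $n^{-a}/2$. As $\Psi(\theta_0,\cdot)=0$, condition \eqref{eq:ident} gives
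\[
\|\tilde\theta-\theta_0\|^2\le C\big(\sqrt{k/n}+\sqrt{h\log n}\big),
\]
which is at most $r_0^2$ if $c$ is small.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:logit} and~\ref{prop:glmm}]
In this proof, constants depend on $R$, and on $(n_\circ,v_-,v_+)$ in the second model. Let $\psi$ be the log-likelihood of $y$ given the linear predictors. Take $\mathcal D=\R$ in the first model and $\mathcal D=\R^{n_\circ}\times[v_-/2,v_++1]$ in the second. Assumption~\ref{as:A} is immediate.

\emph{Analyticity.} The function $\mu$ is holomorphic and bounded on the strip $|\operatorname{Im}u|\le1$, which settles the first model. In the second, the likelihood is the integral over $u$ of
\[
\prod_j\mu\{(2y_j-1)(\eta_j+u)\}
\]
against the $\mathcal N(0,\sigma^2)$ density. The logarithm of this product is $n_\circ$-Lipschitz in $u$. Hence the conditional density of $u$ given $y$ is at most $Ce^{n_\circ|u|}$ times the normal density, uniformly on $\mathcal D$. A small complex perturbation of the linear predictors, of size $\varepsilon$, multiplies the full integrand by $\exp\{O(\varepsilon(1+u^2))\}$. It therefore multiplies the likelihood by $1+O(\varepsilon)$. By Cauchy's estimate, the score is holomorphic and bounded on a fixed complex neighbourhood of $\mathcal D$.

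In both models the score $X\varphi$ is continuous in $\theta$ and satisfies $|v^TX\varphi|\le C\|X^Tv\|$. Assumption~\ref{as:D} follows by dominated convergence.

\emph{Identifiability.} We claim that the map from the linear predictors to the distribution of $y$ is an injective immersion. This is clear in the first model. In the second, let $Z\sim\mathcal N(0,1)$. The marginal probability $\E\mu(\eta_j+\sigma Z)$ has a positive derivative in $\eta_j$ and takes every value in $(0,1)$. The marginal probabilities and $\sigma$ therefore form a global system of coordinates.

With the marginals held fixed, the derivative of $\mu\{\eta_j(\sigma)+\sigma Z\}$ in $\sigma$ is $\mu'\cdot\{\eta_j'(\sigma)+Z\}$. It has mean zero and changes sign once, from negative to positive. Its covariance with any bounded strictly increasing function of $Z$ is thus positive. It follows that
\[
\Pr(y_1=y_2=1)=\E[\mu(\eta_1+\sigma Z)\mu(\eta_2+\sigma Z)]
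\]
has a positive derivative in $\sigma$, which proves the claim.

By compactness and Pinsker's inequality, for each $R'$ there is a $c'>0$ with the following property. For $\eta,\eta'\in\mathcal D$ of norm at most $R'$, the Kullback--Leibler divergence is at least $c'\|\eta-\eta'\|^2$, and the information about $\eta$ is at least $c'I_q$. By \eqref{eq:design} and the Cauchy--Schwarz inequality, $R'$ can be chosen independently of $p$ so that
\[
\E\big[\|X^Tv\|^2;\ \|X^T\theta\|\le R',\ \|X^T\theta_0\|\le R'\big]\ge\|v\|^2/(2R)
\]
for all $\theta,\theta_0\in\Theta$ and all $v$. This gives the lower bound on $J$ in Assumption~\ref{as:B}. With $v=\theta-\theta_0$ it gives \eqref{eq:ident}, and Proposition~\ref{prop:init} yields Assumption~\ref{as:C}.
\end{proof}

\end{document}
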